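\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dom}{\operatorname{dom}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Characterization of Monotonicity and Stability of Prox-Regular Variational Systems in Arbitrary Banach Spaces through Weak$^*$ Graphical Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Graphical Derivatives in Arbitrary Banach Spaces}
\institute{}
\maketitle

\begin{abstract}
Let $X$ be any real Banach space, $f$ a prox-regular function on $X$ and $A\colon X\to X^*$ a locally Lipschitz mapping. We characterize (strong) local maximal monotonicity of the $f$-attentive localization of $A+\partial f$, with exact modulus, by lower-definiteness of a graphical derivative whose dual limits are weak$^*$ limits. With norm limits the statement is false in $\ell^1$. For prox-regular functions on every Banach space, we also characterize variational convexity and tilt stability by this derivative and by the second subderivative. The same is done for H\"olderian full stability of parametric variational systems with a strictly differentiable base, under uniform prox-regularity and a constraint qualification. The main tool is a second-order mean value inequality, proved by bisection.
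\keywords{Variational analysis \and Local monotonicity \and Variational convexity \and Tilt and full stability \and Nonreflexive Banach spaces}
\subclass{49J52 \and 49J53 \and 47H05 \and 49K40}
\end{abstract}

\section{Introduction}

A central task of second-order variational analysis is to recognize monotonicity, convexity and stability from the positivity of a generalized derivative. In finite dimensions, tilt stability was characterized through coderivatives in \cite{PR98} and through graphical derivatives in \cite{CHN}. Variational convexity, introduced in \cite{Roc19}, was characterized through graphical derivatives and other second-order objects in \cite{Gfr}; see also \cite{Phat} for tests of convexity of weakly convex functions. In Hilbert spaces there are coderivative criteria for tilt stability \cite{MN13}, local maximal monotonicity \cite{MN16,KKMP2}, variational convexity \cite{KKMP1} and full stability of variational systems \cite{MN16}.

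Our starting point is the work of Garrido \cite{Gar}. There it is proved that a locally maximal hypomonotone mapping on a Hilbert space is (strongly) locally maximal monotone exactly when its graphical derivative is lower-definite nearby. A characterization of variational convexity for weakly sequentially lower semicontinuous functions is deduced, and the problem of finding a graphical derivative criterion for full stability is proposed.

None of these properties needs an inner product, and natural examples live in nonreflexive spaces. For instance, by Pinsker's inequality, the entropy is strongly convex on probability densities for the $L^1$ norm. Descriptions in terms of growth conditions or of the subdifferential itself are known in Asplund or reflexive spaces \cite{MN13,KKMP1}. However, the second-order criteria cited above are all confined to Hilbert spaces. The proof in \cite{Gar}, for example, differentiates a Lipschitz resolvent along segments. In a general Banach space resolvents may have empty values, and Lipschitz curves may be nowhere differentiable.

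In this paper we show that, for prox-regular functions, no assumption on the space is needed. We prove the following in every real Banach space.
\begin{enumerate}
\item[1)] If $f$ is prox-regular and $A$ is locally Lipschitz, then local maximal monotonicity of the $f$-attentive localization of $A+\partial f$, with a given modulus, is equivalent to lower-definiteness of its weak$^*$ graphical derivative with the same modulus (Theorem \ref{thm-mon}). Weak$^*$ limits cannot be replaced by norm limits (Example \ref{ex-l1}).
\item[2)] Variational convexity and tilt stability of prox-regular functions are characterized by this derivative, and also by the usual second subderivative (Theorems \ref{thm-vc} and \ref{thm-tilt}). Neither weak lower semicontinuity nor subdifferential continuity is assumed.
\item[3)] H\"olderian full stability of parametric variational systems is characterized in the same terms, under assumptions modeled on those of \cite{MN16} (Theorem \ref{thm-full}).
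\end{enumerate}
If the space has an equivalent Fr\'echet differentiable norm, the ordinary graphical derivative can be used in 2) and 3). Thus the Hilbert case of 3) answers the question in \cite{Gar}.

All these results rest on a second-order mean value inequality (Theorem \ref{thm-mv}). To prove it we bisect a segment repeatedly, replacing each midpoint by a nearby point that carries a subgradient. This changes the direction of the segment, but every change of direction is paid for by a decrease of the second-order difference quotient. Prox-regularity bounds the quotients from below, so the directions converge in norm without any compactness.

Section 2 collects notation and four lemmas. Section 3 contains the mean value inequality and the criterion for monotonicity. Variational convexity and tilt stability are treated in Section 4, and full stability in Section 5. Section 6 discusses what remains open.

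\section{Preliminaries and Auxiliary Results}

From now on, $X$ is a real Banach space with dual $X^*$, and $f\colon X\to\R\cup\{\infty\}$ is proper and lower semicontinuous (lsc). Open and closed balls are written $\B_r(a)$ and $\B_r[a]$. We call $X$ \emph{Fr\'echet smooth} if it has an equivalent norm that is Fr\'echet differentiable away from the origin. Reflexive spaces and spaces with separable dual have this property.

The symbol $\partial$ denotes any subdifferential, empty outside $\dom f$, with the following two properties.
\begin{enumerate}
\item[(S1)] If $x\in\dom f$ and, for some $r>0$, $f(b)\ge f(x)+\langle y,b-x\rangle-\frac r2\|b-x\|^2$ for all $b$ near $x$, then $y\in\partial f(x)$.
\item[(S2)] If $\varphi\colon X\to\R$ is convex and continuous, $c\in\dom f$ is a local minimizer of $f+\varphi$ and $\eta>0$, then there are $(x,y)\in\gph\partial f$, $q\in X$ and a convex subgradient $\xi$ of $\varphi$ at $q$ with
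\begin{equation}\label{fuzzy}
\max\{\|x-c\|,\ \|q-c\|,\ |f(x)-f(c)|,\ \|y+\xi\|\}<\eta .
\end{equation}
\end{enumerate}
The Clarke subdifferential has these properties in every Banach space \cite[Section 2.9]{Cla}. The Fr\'echet and limiting subdifferentials have them in Asplund spaces \cite[Theorem 2.33]{Mor}.

\begin{lemma}\label{lem-ek}
Let $B$ be a closed ball and $x_0\in B\cap\dom f$. Let $\varphi\colon X\to\R$ be either convex and continuous or of class $\mathcal C^1$. Suppose that $f+\varphi$ is bounded below on $B$ and that
$$\Sigma:=\{c\in B:(f+\varphi)(c)\le(f+\varphi)(x_0)\}$$
lies in the interior of $B$. Then for each $\eta>0$ there are $c\in\Sigma$, $(x,y)\in\gph\partial f$, $q\in X$ and a subgradient (respectively, the gradient) $\xi$ of $\varphi$ at $q$ satisfying \eqref{fuzzy}.
\end{lemma}
\begin{proof}
Ekeland's principle \cite{Eke} gives $c\in\Sigma$ minimizing $f+\varphi+\frac\eta3\|\cdot-c\|$ on $B$. In the convex case, apply (S2) with $\eta/3$ and the convex sum rule. In the smooth case, $c$ is a local minimizer of $f+\langle\nabla\varphi(c),\cdot\rangle+\frac{2\eta}3\|\cdot-c\|$, and we conclude in the same way with $q=c$. \qed
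\end{proof}

Fix $\bar x\in X$, $\bar y\in X^*$, $\bar\alpha\in\R$ and a mapping $A\colon X\to X^*$. Put $F:=A+\partial f$ and $\bar z:=\bar y+A(\bar x)$. For $\delta>0$, the \emph{$f$-attentive localizations} of $\partial f$ and $F$ are given by
\begin{align*}
G_\delta&:=\{(x,y)\in\gph\partial f:\|x-\bar x\|<\delta,\ \|y-\bar y\|<\delta,\ f(x)<\bar\alpha+\delta\},\\
\gph F_\delta&:=\{(x,y+A(x)):(x,y)\in G_\delta\}.
\end{align*}
Our basic hypothesis involves two constants $\epsilon,r>0$.
\begin{enumerate}
\item[(P)] The mapping $A$ is $r$-Lipschitz on $\B_\epsilon(\bar x)$, and
\begin{equation}\label{prox}
f(b)\ge f(x)+\langle y,b-x\rangle-\tfrac r2\|b-x\|^2,\quad\forall (x,y)\in G_\epsilon,\ b\in\B_\epsilon(\bar x).
\end{equation}
\end{enumerate}
It persists when $\epsilon$ is decreased or $r$ is increased. The function $f$ is \emph{prox-regular} at $\bar x$ for $\bar y$ \cite{PR96,BT} if $\bar y\in\partial f(\bar x)$ and \eqref{prox} holds for some $\epsilon,r$ with $\bar\alpha=f(\bar x)$. Whenever $\bar y\in\partial f(\bar x)$ is assumed, we take $\bar\alpha=f(\bar x)$. Hypothesis (P) itself does not require $\bar y\in\partial f(\bar x)$, which will matter in Section 5.

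\begin{lemma}\label{lem-closed}
Assume (P). Then $(x,y)\mapsto f(x)$ is continuous on $G_\epsilon$, and the closure of $G_\delta$ is contained in $G_{\delta'}$ whenever $\delta<\delta'\le\epsilon$.
\end{lemma}
\begin{proof}
Let $(x_k,y_k)\in G_\epsilon$ converge to $(x,y)$, with $x\in\B_\epsilon(\bar x)$. Then $f(x)\le\liminf f(x_k)<\infty$, and \eqref{prox} gives
$$f(b)\ge\limsup f(x_k)+\langle y,b-x\rangle-\tfrac r2\|b-x\|^2,\quad\forall b\in\B_\epsilon(\bar x).$$
The choice $b=x$ shows that $f(x_k)\to f(x)$. Then $y\in\partial f(x)$ by (S1), and both assertions follow. \qed
\end{proof}

For $\kappa\in\R$, a mapping $T\colon X\tto X^*$ is \emph{$\kappa$-monotone} if $\langle z-z',x-x'\rangle\ge\kappa\|x-x'\|^2$ for all $(x,z),(x',z')\in\gph T$. For $\kappa\ge0$, we call $T$ \emph{locally maximal monotone with modulus $\kappa$} at a point of its graph if, in some neighborhood of that point, its graph is $\kappa$-monotone and coincides with the graph of a maximal monotone operator. In reflexive spaces this notion of maximality agrees with the one used in \cite{Gar}; see \cite[Theorem 3.3]{KKMP2}. The next lemma will make maximality automatic.

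\begin{lemma}\label{lem-max}
Assume (P) and $\bar y\in\partial f(\bar x)$, and let $0<\delta\le\epsilon$. If $(x_0,z_0)$ is close enough to $(\bar x,\bar z)$ and $\langle z-z_0,x-x_0\rangle\ge0$ for all $(x,z)\in\gph F_\delta$, then $(x_0,z_0)\in\gph F_\delta$.
\end{lemma}
\begin{proof}
Put $y_0:=z_0-A(x_0)$, $\sigma:=\|x_0-\bar x\|+\|y_0-\bar y\|$ and $\varphi:=2r\|\cdot-x_0\|^2-\langle y_0,\cdot\rangle$. Suppose that $c\in\B_{\epsilon/2}[\bar x]$ and $(f+\varphi)(c)\le(f+\varphi)(\bar x)$. By \eqref{prox} at $(\bar x,\bar y)$, the number $t:=\|c-\bar x\|$ satisfies $\frac r2t^2-\sigma t\le4r\sigma^2$. Hence $t=O(\sigma)$ and $f(c)\le f(\bar x)+O(\sigma)$.

For small $\sigma$, Lemma \ref{lem-ek} therefore gives $(x_k,y_k)\in G_{\delta/2}$ such that, with $e_k:=\|x_k-x_0\|$,
$$\|y_k-y_0\|\le4re_k+o(1),\qquad\langle y_k-y_0,x_k-x_0\rangle\le-4re_k^2+o(1).$$
Thus $0\le\langle y_k+A(x_k)-z_0,x_k-x_0\rangle\le-3re_k^2+o(1)$. It follows that $(x_k,y_k)\to(x_0,y_0)$, and Lemma \ref{lem-closed} applies. \qed
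\end{proof}

\begin{definition}\label{def-der}
Let $z\in F(x)$ and $u\in X$. The \emph{$f$-attentive weak$^*$ graphical derivative} $D^w_fF(x,z)(u)$ is the set of weak$^*$ cluster points of the bounded sequences $(v_k)\subset X^*$ for which there are $s_k\searrow0$ and $u_k\to u$ in norm with
$$z+s_kv_k\in F(x+s_ku_k)\quad\text{and}\quad f(x+s_ku_k)\to f(x).$$
The set of norm limits of such sequences is denoted by $D_fF(x,z)(u)$. The \emph{second subderivative} of $f$ at $(x,y)\in\gph\partial f$ is
$$d^2f(x,y)(u):=\liminf_{s\searrow0,\ u'\to u}\frac{f(x+su')-f(x)-s\langle y,u'\rangle}{s^2/2}.$$
\end{definition}
The derivative $D_f(\partial f)$ is the one used in \cite{Gfr,Gar}. In finite dimensions $D^w_fF=D_fF$.

We shall compare derivatives with functions of the form
\begin{equation}\label{Q}
Q(u)=\kappa\|u\|^2-\langle Su,u\rangle,
\end{equation}
where $\kappa\in\R$ and $S\colon X\to X^*$ is bounded and linear. We say that $D^w_fF$ is \emph{$Q$-lower-definite on $G_\delta$} if
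$$\langle v,u\rangle\ge Q(u)\quad\text{whenever }(x,y)\in G_\delta\text{ and }v\in D^w_fF(x,y+A(x))(u).$$
When $S=0$ we say \emph{$\kappa$-lower-definite}. The same terms apply to $D_fF$. If $A$ is continuous on $\B_\delta(\bar x)$, then
\begin{equation}\label{easy}
\begin{gathered}
\langle z-z',x-x'\rangle\ge Q(x-x')\ \text{ for all }(x,z),(x',z')\in\gph F_\delta\\
\Longrightarrow\quad D^w_fF\text{ is $Q$-lower-definite on }G_\delta .
\end{gathered}
\end{equation}
Indeed, the points in Definition \ref{def-der} eventually belong to $\gph F_\delta$, so $\langle v_k,u_k\rangle\ge Q(u_k)$. Moreover, $\langle v_k,u_k-u\rangle\to0$ because $(v_k)$ is bounded.

We now introduce the quantity to be bisected. Under (P), for $a,b\in\B_\epsilon(\bar x)$ let
$$J(a,b):=\int_0^1\langle A(a+t(b-a)),b-a\rangle\,dt=-J(b,a),$$
and for $j=(a,y)\in G_\epsilon$ let
$$\beta(j,b):=f(b)-f(a)+J(a,b)-\langle y+A(a),b-a\rangle .$$
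If $A=0$, then $\beta(j,b)=f(b)-f(a)-\langle y,b-a\rangle$. In general, for $j'=(a',y')\in G_\epsilon$,
\begin{align}
\beta(j,b)&\ge-r\|b-a\|^2,\label{lower}\\
\beta(j,a')+\beta(j',a)&=\langle y'+A(a')-y-A(a),a'-a\rangle.\label{sym}
\end{align}

\begin{lemma}\label{lem-three}
Assume (P). Let $j=(a,y)$ and $j'=(a',y')$ belong to $G_\epsilon$, and let $b\in\B_\epsilon(\bar x)\cap\dom f$. Put $m:=(a+b)/2$, $d:=\|b-a\|$ and $e:=\|a'-m\|$. If $e\le d$, then
$$\beta(j,b)\ge2\beta(j,a')+\beta(j',a)+\beta(j',b)-2\langle y'-y,a'-m\rangle-5rde .$$
\end{lemma}
\begin{proof}
Let $z:=y+A(a)$, $z':=y'+A(a')$ and $\omega:=J(a,b)-J(a,a')-J(a',b)$. By definition,
$$\beta(j,b)=\beta(j,a')+\beta(j',b)+\langle z'-z,b-a'\rangle+\omega .$$
Since $b-a'=(a'-a)-2(a'-m)$, identity \eqref{sym} turns this into
$$\beta(j,b)=2\beta(j,a')+\beta(j',a)+\beta(j',b)-2\langle z'-z,a'-m\rangle+\omega .$$
As $\|a'-a\|\le3d/2$, replacing $z'-z$ by $y'-y$ costs at most $3rde$.

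It remains to show that $|\omega|\le2rde$. Adding a constant to $A$ does not change $\omega$, so suppose that $A(m)=0$. Then
$$|J(a,a')-J(a,m)|\le\int_0^1\Big(rte\,\frac d2+r\Big((1-t)\frac d2+te\Big)e\Big)dt\le rde .$$
The same bound holds with $b$ in place of $a$. Since $J(a,b)=J(a,m)+J(m,b)$, the estimate follows. \qed
\end{proof}

\section{Characterization of Local Maximal Monotonicity}

We begin with the mean value inequality. It bounds a second-order difference quotient from below by a value of the derivative at a nearby point and in a nearby direction, up to sign.

\begin{theorem}\label{thm-mv}
Assume (P), and let $0<\epsilon'<\epsilon$ and $L\ge50r$. There are $\delta,C>0$, depending only on $\epsilon,\epsilon',r,L$ and $\|\bar y\|$, with the following property. Let $j_0=(a_0,y_0)\in G_{\epsilon'}$ and $b_0=a_0+s_0u_0$, where $\|u_0\|=1$ and $0<s_0<\delta$, and suppose that
$$M_0:=2\beta(j_0,b_0)/s_0^2\le r .$$
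Then for every $\eta\in\,]0,r]$ there are $(x,y)\in G_\epsilon$, $u\in X$, $v\in D^w_fF(x,y+A(x))(u)$ and $\varsigma\in\{-1,1\}$ such that
\begin{gather*}
\|x-a_0\|+\|y-y_0\|\le Cs_0,\qquad\|\varsigma u-u_0\|\le25r/L,\\
\langle v,u\rangle+2L\|\varsigma u-u_0\|\le M_0+\eta .
\end{gather*}
If $A=0$, then in addition $d^2f(x,y)(u)\le\langle v,u\rangle$.
\end{theorem}

\begin{proof}
Consider triples $(j,b,s)$ with $j=(a,y)\in G_\epsilon$, $b\in\B_\epsilon(\bar x)\cap\dom f$ and $s\in\R\setminus\{0\}$. The \emph{direction} of such a triple is $(b-a)/s$, and its \emph{quotient} is $2\beta(j,b)/s^2$. Put $\eta_k:=2^{-k-1}\eta$. Starting from $(j_0,b_0,s_0)$, we construct triples $(j_k,b_k,s_k)$ with $j_k=(a_k,y_k)$ and $|s_k|=2^{-k}s_0$, whose directions $u_k$ and quotients $M_k$ satisfy
\begin{equation}\label{descent}
\|u_k-u_0\|\le25r/L\le\tfrac12,\qquad M_{k+1}+2L\|u_{k+1}-u_k\|\le M_k+\eta_k .
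\end{equation}
Suppose that the $k$-th triple is given. Set
$$m_k:=(a_k+b_k)/2,\qquad d_k:=\|b_k-a_k\|,\qquad\lambda_k:=(L+5r)|s_k| .$$
Then $0<d_k\le\frac32|s_k|$. We take $\delta\le1$.

\smallskip\noindent
\emph{{\bf Claim 1}: There is $j_k'=(a_k',y_k')\in G_\epsilon$ such that $e_k:=\|a_k'-m_k\|\le d_k$ and}
\begin{gather}
\langle y_k'-y_k,a_k'-m_k\rangle\le-\lambda_ke_k+\eta_ks_k^2/4,\label{gain}\\
\|a_k'-a_k\|+\|y_k'-y_k\|\le C_1|s_k|,\qquad f(a_k')\le f(a_k)+C_1|s_k|,\label{drift}
\end{gather}
\emph{where $C_1$ depends only on $\epsilon,r,L$ and $\|\bar y\|$.}

\noindent\emph{Proof of Claim 1:} In the construction we shall always have $j_{i+1}\in\{j_i,j_i'\}$. Since $\sum_i|s_i|=2s_0$, the bounds \eqref{drift} keep all these pairs in $G_{\epsilon'+2C_1s_0}$. We choose $\delta$ with $(2C_1+3)\delta<\epsilon-\epsilon'$. Then the pairs lie in $G_\epsilon$, and the ball $B:=\B_{d_k}[m_k]$ lies in $\B_\epsilon(\bar x)$.

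Let $\varphi:=\lambda_k\|\cdot-m_k\|-\langle y_k,\cdot\rangle$. By \eqref{prox}, $f+\varphi$ is bounded below on $B$. If $c\in B$ and $(f+\varphi)(c)\le(f+\varphi)(a_k)$, then
$$-\tfrac98rd_k^2\le f(c)-f(a_k)-\langle y_k,c-a_k\rangle\le\lambda_k\big(\tfrac12d_k-\|c-m_k\|\big).$$
Since $\lambda_k\ge\frac92rd_k$, this gives $\|c-m_k\|\le\frac34d_k$. It also gives
$$f(c)\le f(a_k)+\tfrac32(\|\bar y\|+\epsilon)d_k+\tfrac12\lambda_kd_k .$$

Apply Lemma \ref{lem-ek} with a small tolerance $\gamma$. We obtain such a point $c$, points $a_k',q\in\B_\gamma(c)$ with $|f(a_k')-f(c)|<\gamma$, a subgradient $y_k'\in\partial f(a_k')$ and $\zeta\in X^*$ with
$$\|\zeta\|\le1,\qquad\langle\zeta,q-m_k\rangle=\|q-m_k\|,\qquad\|y_k'-y_k+\lambda_k\zeta\|<\gamma .$$
For $\gamma\le d_k/4$ we have $e_k\le d_k$ and
$$\langle y_k'-y_k,a_k'-m_k\rangle\le-\lambda_ke_k+\gamma(4\lambda_k+d_k).$$
Both \eqref{gain} and \eqref{drift} follow when $\gamma$ is small enough.

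\smallskip\noindent
\emph{{\bf Claim 2}: The next triple can be chosen so that \eqref{descent} holds.}

\noindent\emph{Proof of Claim 2:} Consider the triples
$$(j_k,a_k',s_k/2),\qquad(j_k',a_k,-s_k/2),\qquad(j_k',b_k,s_k/2),$$
and call their quotients $M_k^1,M_k^2,M_k^3$. Their directions are of the form $u_k\pm2(a_k'-m_k)/s_k$, so each is at distance $2e_k/|s_k|$ from $u_k$. Multiply the inequality of Lemma \ref{lem-three} by $2/s_k^2$. Using \eqref{gain} and $2\lambda_k-5rd_k\ge2L|s_k|$, we obtain
\begin{equation}\label{mean}
\tfrac12M_k^1+\tfrac14M_k^2+\tfrac14M_k^3+2L\,\frac{2e_k}{|s_k|}\le M_k+\eta_k .
\end{equation}
As the next triple we take one of the three with the least quotient. This gives the second inequality in \eqref{descent}.

Moreover, $\|u_{k+1}\|\le\frac32+3$, so $M_{k+1}\ge-41r$ by \eqref{lower}. Summing over the steps made so far,
$$2L\|u_{k+1}-u_0\|\le M_0+\eta-M_{k+1}\le43r .$$
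This is the first inequality in \eqref{descent} for $k+1$, and the construction is complete.

\smallskip\noindent
\emph{{\bf Claim 3}: There are $(x,y)\in G_\epsilon$, $w\in X$ and $M\in\R$ such that $j_k,j_k'\to(x,y)$, $u_k\to w$ and $M_k^i\to M$ for $i=1,2,3$. Moreover, $M+2L\|w-u_0\|\le M_0+\eta$.}

\noindent\emph{Proof of Claim 3:} The pairs converge by \eqref{drift}. Their limit belongs to $G_\epsilon$ by Lemma \ref{lem-closed}, and it is within $2C_1s_0$ of $j_0$. The sequence $M_k+\sum_{i\ge k}\eta_i$ is nonincreasing and bounded below, so $M_k$ converges to some $M$. By \eqref{descent},
$$2L\sum_k\|u_{k+1}-u_k\|\le M_0+\eta-M .$$
This proves that $u_k$ converges, together with the stated inequality. Finally, each $M_k^i$ is at least $M_{k+1}$, while their weighted mean in \eqref{mean} is at most $M_k+\eta_k$. Hence all three tend to $M$.

\smallskip\noindent
\emph{{\bf Claim 4}: For $u=w$ or $u=-w$, there is $v\in D^w_fF(x,y+A(x))(u)$ with $\langle v,u\rangle=M$.}

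\noindent\emph{Proof of Claim 4:} Write $z_k:=y_k+A(a_k)$, $z_k':=y_k'+A(a_k')$ and $z:=y+A(x)$. By \eqref{drift},
\begin{equation}\label{bounded}
\|z_k-z\|+\|z_k'-z\|=O(|s_k|).
\end{equation}
Since $2e_k/|s_k|=\|u_{k+1}-u_k\|\to0$, we have $a_k'-a_k=\frac12s_kw+o(|s_k|)$. By \eqref{sym},
$$\langle z_k'-z_k,a_k'-a_k\rangle=\tfrac18s_k^2(M_k^1+M_k^2).$$
Together with \eqref{bounded} and Claim 3, this yields $\langle z_k'-z_k,w\rangle=\frac12s_kM+o(|s_k|)$.

Let $\sigma_k:=0$ if the first triple was chosen at step $k$, and $\sigma_k:=s_k/2$ otherwise. Put $t_k:=-\sum_{i\ge k}\sigma_i$ and $t_k':=t_k+s_k/2$. Then $(j_{k+1},t_{k+1})$ equals either $(j_k,t_k)$ or $(j_k',t_k')$. Summing the preceding estimates over the steps $i\ge k$, and using $\sum_{i\ge k}|s_i|=2|s_k|$, we get
\begin{equation}\label{line}
a_k-x=t_kw+o(|s_k|),\qquad\langle z_k-z,w\rangle=t_kM+o(|s_k|).
\end{equation}
The same relations hold for $(a_k',z_k',t_k')$.

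One of $|t_k|$ and $|t_k'|$ is at least $|s_k|/4$. Denote the corresponding data by $(\hat a_k,\hat z_k,\tau_k)$. Pass to a subsequence on which $\tau_k$ has a constant sign $\varsigma$ and $|\tau_k|$ decreases, and set $u:=\varsigma w$. Then $(\hat a_k-x)/|\tau_k|\to u$, and $f(\hat a_k)\to f(x)$ by Lemma \ref{lem-closed}. The sequence $v_k:=(\hat z_k-z)/|\tau_k|$ is bounded by \eqref{bounded}, and $\langle v_k,u\rangle\to M$ by \eqref{line}. By the Banach--Alaoglu theorem it has a weak$^*$ cluster point $v$, which proves the claim.

\smallskip
Finally, suppose that $A=0$, and put $h:=\beta((x,y),\cdot)$. By \eqref{bounded} and \eqref{line},
$$h(a_k')-h(a_k)=\tfrac18s_k^2M_k^1+\langle y_k-y,a_k'-a_k\rangle=\tfrac M2\big((t_k')^2-t_k^2\big)+o(s_k^2).$$
Since $h(a_k)\to0$, summation gives $h(\hat a_k)=\frac M2\tau_k^2+o(s_k^2)$. Hence $d^2f(x,y)(u)\le M$. \qed
\end{proof}

The term $2L\|\varsigma u-u_0\|$ absorbs the change of direction. For this reason nothing is lost in the modulus in the next statement.

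\begin{corollary}\label{cor-growth}
Assume (P), and let $Q$ be as in \eqref{Q} with $|\kappa|+\|S\|\le r$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $D^w_fF$ is $Q$-lower-definite on $G_\epsilon$.
\item[(ii)] $A=0$ and $d^2f(x,y)\ge Q$ for all $(x,y)\in G_\epsilon$.
\end{enumerate}
Then there is $\delta_0\in\,]0,\epsilon[$, depending only on $\epsilon$, $r$ and $\|\bar y\|$, such that
$$\beta(j,b)\ge\tfrac12Q(b-a),\quad\forall j=(a,y)\in G_{\delta_0},\ b\in\B_{\delta_0}(\bar x).$$
\end{corollary}
\begin{proof}
Take $\delta$ from Theorem \ref{thm-mv} with $\epsilon'=\epsilon/2$ and $L=50r$, and let $\delta_0:=\min\{\delta,\epsilon\}/2$. If the inequality fails at $(j,b)$, then $b\ne a$ and, in the notation of that theorem, $M_0<Q(u_0)\le r$. Choose $\eta<Q(u_0)-M_0$. The function $Q$ is even and $3r$-Lipschitz on $\B_{3/2}[0]$. Therefore
$$\langle v,u\rangle<Q(u_0)-2L\|\varsigma u-u_0\|\le Q(u).$$
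This contradicts (i). When $A=0$ it also contradicts (ii), since $d^2f(x,y)(u)\le\langle v,u\rangle$. \qed
\end{proof}

We can now characterize local monotonicity.

\begin{theorem}\label{thm-mon}
Let $X$ be a Banach space, let $f$ be prox-regular at $\bar x$ for $\bar y$, and let $A$ be Lipschitz near $\bar x$. Put $F=A+\partial f$ and let $\kappa\in\R$. The following assertions are equivalent:
\begin{enumerate}
\item[(a)] $F_\delta$ is $\kappa$-monotone for some $\delta>0$.
\item[(b)] $D^w_fF$ is $\kappa$-lower-definite on $G_\delta$ for some $\delta>0$.
\item[(c)] For some $\delta>0$, one has $\beta(j,b)\ge\frac\kappa2\|b-a\|^2$ for all $j=(a,y)\in G_\delta$ and $b\in\B_\delta(\bar x)$.
\end{enumerate}
If $\kappa\ge0$, they are also equivalent to:
\begin{enumerate}
\item[(d)] For some $\delta>0$, $F_\delta$ is locally maximal monotone with modulus $\kappa$ at $(\bar x,\bar z)$.
\end{enumerate}
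\end{theorem}
\begin{proof}
Hypothesis (P) holds with some $r\ge|\kappa|$ and all small $\epsilon$.\\
\underline{\emph{(a)}$\Rightarrow$\emph{(b)}$\Rightarrow$\emph{(c)}$\Rightarrow$\emph{(a)}}: Use \eqref{easy}, Corollary \ref{cor-growth} and \eqref{sym}, in this order.\\
\underline{\emph{(a)}$\Rightarrow$\emph{(d)}}: We may suppose that $\delta\le\epsilon$. By Lemma \ref{lem-max}, any maximal monotone extension of $F_\delta$ has the same graph as $F_\delta$ near $(\bar x,\bar z)$.\\
\underline{\emph{(d)}$\Rightarrow$\emph{(a)}}: It suffices to decrease $\delta$. \qed
\end{proof}

The weak$^*$ topology is needed in Theorem \ref{thm-mon}, even when $f=0$. The example uses a classical nowhere differentiable Lipschitz curve in $c_0$ (see, e.g., \cite{BL}).

\begin{example}\label{ex-l1}
Let $X=\ell^1$ and $f=0$, and let $e_1$ be the first unit vector. Define
$$\gamma(t):=\big(\sin t,\cos t,\tfrac12\sin2t,\tfrac12\cos2t,\dots\big),\qquad A(x):=\gamma(x_1)-2x_1e_1 .$$
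The mapping $A\colon\ell^1\to\ell^\infty$ is Lipschitz and takes values in $c_0$. Hence every $v\in D_fF(x,A(x))(u)$ belongs to $c_0$. Computing coordinates, we find
$$v=u_1\big(\cos x_1-2,-\sin x_1,\cos2x_1,-\sin2x_1,\dots\big).$$
This forces $u_1=0$ and $v=0$. Thus $D_fF$ is $0$-lower-definite everywhere. However, $\langle A(x+te_1)-A(x),te_1\rangle\le-t^2$ for all $x$ and $t$, so $F$ is nowhere locally monotone.
\end{example}

Prox-regularity cannot be dropped either.

\begin{example}
On $\R$, let $f(x):=-\sum_{n\ge1}2^{-n}|x-1/n|$ and use the Clarke subdifferential. Its graph is a descending staircase whose steps accumulate at $(0,1)$, where the tangent cone is horizontal. Every tangent vector is horizontal or vertical, so \emph{(b)} holds with $A=0$ and $\kappa=0$. Assertion \emph{(a)} fails at $(0,1)$.
\end{example}

\section{Characterization of Variational Convexity and Tilt Stability}

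In this section $A=0$. We first show that norm limits suffice for subdifferentials on Fr\'echet smooth spaces. The proof combines Theorem \ref{thm-mv} with the perturbation scheme of Borwein and Preiss \cite{BP}, and with Preiss's idea of seeking an almost extremal directional derivative \cite{Pre}.

\begin{proposition}\label{prop-norm}
Let $X$ be Fr\'echet smooth, assume (P), and let $Q$ be as in \eqref{Q}. If $D_f(\partial f)$ is $Q$-lower-definite on $G_\epsilon$, then $d^2f(j)\ge Q$ for all $j\in G_\epsilon$.
\end{proposition}
\begin{proof}
Put $\theta(j,u):=\min\{d^2f(j)(u),d^2f(j)(-u)\}$. For $j\in G_\epsilon$ we have $\theta(j,u)\ge-r\|u\|^2$ and $\theta(j,tu)=t^2\theta(j,u)$ for $t\ne0$. Suppose that $\theta(j_0,u_0)<\mu<Q(u_0)$ for some $j_0\in G_\epsilon$, $u_0\in X$ and $\mu\in\R$. Then $u_0\ne0$. Fix $\ell\in X^*$ with $\ell(u_0)=1$, and let $H:=\{u:\ell(u)=1\}$.

Let $|\cdot|$ be an equivalent Fr\'echet differentiable norm. Choose $\nu_0>0$ so large that $\nu_0|u-u_0|^2-r\|u\|^2$ is bounded below, and is less than $\mu$ only where $Q(u)>\mu$. Put $\nu_k:=2^{-k}$ for $k\ge1$, and fix $\gamma>0$ with $\theta(j_0,u_0)+2\gamma<\mu$. By Lemma \ref{lem-closed}, $j_0$ has a relatively open neighborhood $O_0$ in $G_\epsilon$ whose closure lies in $G_\epsilon$.

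Given $u_0,\dots,u_k\in H$ and $O_k$, define
$$P_k(u):=\sum_{i\le k}\nu_i|u-\ell(u)u_i|^2,\qquad m_k:=\inf_{(j,u)\in O_k\times H}\big(\theta(j,u)+P_k(u)\big).$$
Choose $(j_{k+1},u_{k+1})\in O_k\times H$ attaining this infimum up to $\gamma8^{-k}$. By the definition of $\theta$ and Lemma \ref{lem-closed}, we can find $b_{k+1}\in\dom f$, a number $s_{k+1}$ with $0<|s_{k+1}|<2^{-k}$, and a relatively open neighborhood $O_{k+1}$ of $j_{k+1}$ such that, for all $j=(x,y)\in O_{k+1}$,
\begin{equation}\label{witness}
\Big\|\frac{b_{k+1}-x}{s_{k+1}}-u_{k+1}\Big\|<2^{-k},\qquad\frac{2\beta(j,b_{k+1})}{s_{k+1}^2}<\theta(j_{k+1},u_{k+1})+2^{-k}.
\end{equation}
We take $O_{k+1}$ with diameter less than $2^{-k}$ and with closure contained in $O_k$.

By construction, $m_k\le m_{k+1}\le m_k+\gamma8^{-k}$ and $\nu_{k+1}|u_{k+2}-u_{k+1}|^2\le2\gamma8^{-k}$. Hence $m_k\to m<\mu$ and $u_k\to u\in H$. The sets $O_k$ have a common point $j=(x,y)$. The function $P:=\lim P_k$ is convex, $2$-homogeneous, of class $\mathcal C^1$ and Lipschitz on bounded sets. Put
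$$\varphi:=\tfrac12(P-m\ell^2),\qquad h_k(w):=\frac{\beta(j,x+s_kw)}{s_k^2},\qquad w_k:=\frac{b_k-x}{s_k}.$$
By \eqref{witness}, $w_k\to u$ and $\limsup(h_k+\varphi)(w_k)\le0$. In particular $\theta(j,u)+P(u)\le m<\mu$, so $Q(u)>\mu$ by the choice of $\nu_0$. Let $B$ be a closed ball centered at $u$ on which $\ell\ge\frac12$.

\smallskip\noindent
\emph{{\bf Claim}: $\liminf_k\inf_B(h_k+\varphi)\ge0$.}

\noindent\emph{Proof of the Claim:} By homogeneity,
$$\theta(j',w')+P(w')\ge m_i\ell(w')^2\quad\text{whenever }j'\in O_i\text{ and }\ell(w')\ne0 .$$
Increase $r$ so that $r\ge|m|\|\ell\|^2$, and fix $i$ and a large $L$. We need only consider those $w\in B$ with $(h_k+\varphi)(w)\le0$. They satisfy $2h_k(w)\le r\|w\|^2$.

For large $k$, uniformly in such $w$, Theorem \ref{thm-mv} applies to $j$ and $x+s_kw$ with $\eta=r/L$. After rescaling, it gives $j'\in O_i$ and $w'\in X$ with
$$\|w'-w\|=O(1/L),\qquad\theta(j',w')\le2h_k(w)+O(1/L).$$
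Therefore $2(h_k+\varphi)(w)\ge-O(m-m_i)-O(1/L)$, with constants independent of $w,k,i$ and $L$. Letting $k$, and then $i$ and $L$, tend to infinity proves the claim.

\smallskip
Thus $w_k$ minimizes $h_k+\varphi$ on $B$ up to an error that tends to zero. Ekeland's principle gives $c_k\to u$ and positive numbers $\eta_k\to0$ such that $h_k(c_k)$ is bounded and $c_k$ is a local minimizer of
$$h_k+\langle\nabla\varphi(c_k),\cdot\rangle+\eta_k\|\cdot-c_k\| .$$
Equivalently, $x+s_kc_k$ is a local minimizer of
$$f-\langle y-s_k\nabla\varphi(c_k),\cdot\rangle+\eta_k|s_k|\,\|\cdot-x-s_kc_k\| .$$
By (S2), there are $(x+s_ku_k',y+s_kv_k)\in\gph\partial f$ with $u_k'\to u$, $f(x+s_ku_k')\to f(x)$ and $v_k\to v:=-\nabla\varphi(u)$ in norm. Hence $(u,v)$ or $(-u,-v)$ belongs to $\gph D_f(\partial f)(x,y)$. Euler's identity gives
$$\langle v,u\rangle=-2\varphi(u)=m-P(u)<\mu<Q(u),$$
which is a contradiction. \qed
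\end{proof}

Recall from \cite{Roc19,KKMP1} that $f$ is \emph{variationally convex} at $\bar x$ for $\bar y\in\partial f(\bar x)$ if there are an open convex neighborhood $U\times V$ of $(\bar x,\bar y)$, a number $\delta>0$ and an lsc convex function $\hat f$, with $\hat f\le f$ on $U$, such that
$$\{(x,y)\in(U\times V)\cap\gph\partial f:f(x)<f(\bar x)+\delta\}=(U\times V)\cap\gph\partial\hat f$$
and $f(x)=\hat f(x)$ at all points of this set. Here $\partial\hat f$ is the convex subdifferential.

\begin{theorem}\label{thm-vc}
Let $X$ be a Banach space, $f$ a proper lsc function, $\bar y\in\partial f(\bar x)$ and $\kappa\in\R$. The following assertions are equivalent:
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that
\begin{equation}\label{growth}
f(b)\ge f(x)+\langle y,b-x\rangle+\tfrac\kappa2\|b-x\|^2,\quad\forall(x,y)\in G_\delta,\ b\in\B_\delta(\bar x).
\end{equation}
\item[(b)] $f$ is prox-regular at $\bar x$ for $\bar y$, and $D^w_f(\partial f)$ is $\kappa$-lower-definite on some $G_\delta$.
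\item[(c)] $f$ is prox-regular at $\bar x$ for $\bar y$, and $d^2f(x,y)\ge\kappa\|\cdot\|^2$ for all $(x,y)$ in some $G_\delta$.
\end{enumerate}
If $X$ is Fr\'echet smooth, $D^w_f$ may be replaced by $D_f$ in (b). If $\kappa=0$, then in every Banach space these assertions are equivalent to:
\begin{enumerate}
\item[(d)] $f$ is variationally convex at $\bar x$ for $\bar y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Inequality \eqref{growth} implies prox-regularity and the bound in \emph{(c)}. It implies \emph{(b)} by Theorem \ref{thm-mon}. Each of \emph{(b)} and \emph{(c)} implies \emph{(a)} by Corollary \ref{cor-growth}. Assertion \emph{(b)} implies its version with $D_f$, and in Fr\'echet smooth spaces that version implies \emph{(c)} by Proposition \ref{prop-norm}. Now let $\kappa=0$.\\
\underline{\emph{(d)}$\Rightarrow$\emph{(a)}}: For small $\delta$, $(x,y)\in G_\delta$ and $b\in\B_\delta(\bar x)$, we have
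$$f(b)\ge\hat f(b)\ge\hat f(x)+\langle y,b-x\rangle=f(x)+\langle y,b-x\rangle .$$
\underline{\emph{(a)}$\Rightarrow$\emph{(d)}}: Define $\hat f(b):=\sup\{f(x)+\langle y,b-x\rangle:(x,y)\in G_\delta\}$. This function is convex and lsc. By \eqref{growth}, $\hat f\le f$ on $\B_\delta(\bar x)$, and every $(x,y)\in G_\delta$ satisfies $\hat f(x)=f(x)$ and $y\in\partial\hat f(x)$. Since $\partial\hat f$ is monotone, Lemma \ref{lem-max} shows that its graph coincides with $G_\delta$ near $(\bar x,\bar y)$. \qed
\end{proof}

\begin{remark}
Let $X$ be a Hilbert space and $\partial$ the limiting subdifferential. Then \emph{(a)} holds for $f$ with constant $\kappa$ if and only if it holds for $f-\frac\kappa2\|\cdot-\bar x\|^2$ with constant $0$. By \cite[Lemma 4.4]{Gar}, it therefore means variational convexity with modulus $\kappa$. So Theorem \ref{thm-vc} contains \cite[Theorem 4.6]{Gar} and removes its assumption of weak sequential lower semicontinuity.
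\end{remark}

Following \cite{PR98,MN13}, we call $\bar x$ a \emph{tilt-stable local minimizer} of $f$ with modulus $1/\kappa$ if, for some $\gamma>0$, the mapping
$$\mathcal M(y):=\operatorname{argmin}\{f(x)-\langle y,x\rangle:x\in\B_\gamma[\bar x]\}$$
is single-valued and $(1/\kappa)$-Lipschitz near $0$, and $\mathcal M(0)=\bar x$. The existence of the tilted minimizers is part of this property.

\begin{theorem}\label{thm-tilt}
Let $X$ be a Banach space, let $f$ be prox-regular at $\bar x$ for $\bar y=0$, and let $\kappa>0$. Then $\bar x$ is a tilt-stable local minimizer with modulus $1/\kappa$ if and only if the equivalent assertions (a)--(c) of Theorem \ref{thm-vc} hold.
\end{theorem}
\begin{proof}
Assume \eqref{growth} and let $y$ be small. If $c\in\B_{\delta/2}[\bar x]$ and $f(c)\le f(\bar x)+\langle y,c-\bar x\rangle$, then $\|c-\bar x\|\le2\|y\|/\kappa$. Lemma \ref{lem-ek} thus gives $(x_k,y_k)\in G_{\delta/2}$ with $y_k\to y$. Since $G_\delta$ is $\kappa$-monotone, $(x_k)$ is a Cauchy sequence. Its limit $x$ satisfies $(x,y)\in G_\delta$ by Lemma \ref{lem-closed}. By \eqref{growth}, $x$ is the unique minimizer of $f-\langle y,\cdot\rangle$ on $\B_{\delta/2}[\bar x]$. The Lipschitz constant $1/\kappa$ follows from $\kappa$-monotonicity.

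Conversely, assume tilt stability, and let $\psi(y):=\sup\{\langle y,x\rangle-f(x):x\in\B_\gamma[\bar x]\}$. Choose $\rho>0$ such that $\mathcal M$ is $(1/\kappa)$-Lipschitz on $\B_{2\rho}(0)$ and $(\mathcal M(y),y)\in G_\epsilon$ there. This is possible by (S1) and the inequality $f(\mathcal M(y))\le f(\bar x)+\langle y,\mathcal M(y)-\bar x\rangle$.

On this ball, $\mathcal M$ is a continuous selection of subgradients of the convex function $\psi$. Hence $\nabla\psi=\mathcal M$, and
$$\psi(y')\le\psi(y)+\langle y'-y,\mathcal M(y)\rangle+\tfrac1{2\kappa}\|y'-y\|^2 .$$
Let $y$ be near $0$, let $b$ be near $\bar x$, and put $x:=\mathcal M(y)$. Take $y':=y+\kappa\|b-x\|\zeta$, where $\zeta$ is a unit functional norming $b-x$. Then
$$f(b)\ge\langle y',b\rangle-\psi(y')\ge f(x)+\langle y,b-x\rangle+\tfrac\kappa2\|b-x\|^2 .$$

It remains to show that $a=\mathcal M(y_0)$ for every $(a,y_0)\in G_\delta$ when $\delta$ is small. We may suppose that $\delta<\min\{\rho,\epsilon\}$ and $4r\|\mathcal M(y_0)-a\|<\rho$. On $\B_\rho[y_0]$ consider
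$$\chi(y):=\psi(y)-\langle y,a\rangle+\tfrac1{4r}\|y-y_0\|^2 .$$
By convexity of $\psi$, the inequality $\chi(y)\le\chi(y_0)$ forces $\|y-y_0\|\le4r\|\mathcal M(y_0)-a\|<\rho$. For $\eta>0$, Ekeland's principle therefore gives an interior minimizer $y$ of $\chi+\eta\|\cdot-y\|$. Put $t:=\|y-y_0\|$. Taking directional derivatives at $y$, first in all directions and then in the direction $y_0-y$, we get
$$\|\mathcal M(y)-a\|\le\frac t{2r}+\eta,\qquad\langle y-y_0,\mathcal M(y)-a\rangle\le-\frac{t^2}{2r}+\eta t .$$
By \eqref{prox}, the last pairing is at least $-r\|\mathcal M(y)-a\|^2$. Hence $t^2/(4r)\le2\eta t+r\eta^2$. As $\eta\searrow0$, we obtain $y\to y_0$ and $\mathcal M(y)\to a$. Thus $a=\mathcal M(y_0)$. \qed
\end{proof}

\section{Characterization of Full Stability}

Let $(\mathcal P,d)$ be a metric space and $A\colon X\times\mathcal P\to X^*$. For each $p\in\mathcal P$, let $g_p$ be a proper lsc function on $X$. We study the parametric variational system
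\begin{equation}\label{pvs}
z\in A(x,p)+\partial g_p(x).
\end{equation}
Let $\bar x$ be a solution for $(\bar z,\bar p)$. Put $\bar y:=\bar z-A(\bar x,\bar p)$ and $\bar\alpha:=g_{\bar p}(\bar x)$. We write $G_\delta(p)$ for the set $G_\delta$ formed with $f=g_p$ and these fixed $\bar x,\bar y,\bar\alpha$. We assume that the following hold for some $\epsilon,r>0$.
\begin{enumerate}
\item[(H1)] $A$ is Lipschitz near $(\bar x,\bar p)$. There is a bounded linear $S\colon X\to X^*$ such that the Lipschitz constant of $A(\cdot,p)-S$ on $\B_\delta(\bar x)$ tends to $0$ as $\delta\searrow0$ and $p\to\bar p$.
\item[(H2)] Inequality \eqref{prox} holds for $f=g_p$ whenever $p\in\B_\epsilon(\bar p)$.
\item[(H3)] If $p,p'\in\B_\epsilon(\bar p)$, $x\in\B_\epsilon(\bar x)$ and $g_p(x)<\bar\alpha+\epsilon$, then there is $b\in X$ with $\|b-x\|\le r\,d(p,p')$ and $g_{p'}(b)\le g_p(x)+r\,d(p,p')$.
\end{enumerate}
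These are strict differentiability in $x$, parametric prox-regularity and the basic constraint qualification. In particular, (H3) holds for suitable $\epsilon,r$ when $p\mapsto\operatorname{epi}g_p$ has the Aubin property at $(\bar p,(\bar x,\bar\alpha))$.

\begin{definition}
The solution $\bar x$ of \eqref{pvs} is \emph{H\"olderian fully stable} if there are $\delta,\kappa,C>0$ and a neighborhood $W\times N$ of $(\bar z,\bar p)$ with the following property. For each $(z,p)\in W\times N$ there is exactly one $x=\vartheta(z,p)$ with $(x,z-A(x,p))\in G_\delta(p)$, and for all $z,z'\in W$ and $p,p'\in N$,
\begin{align}
\langle z-z',\vartheta(z,p)-\vartheta(z',p)\rangle&\ge\kappa\|\vartheta(z,p)-\vartheta(z',p)\|^2,\label{fs1}\\
\|\vartheta(z,p)-\vartheta(z,p')\|&\le C\,d(p,p')^{1/2}.\label{fs2}
\end{align}
\end{definition}
In a Hilbert space, \eqref{fs1} and \eqref{fs2} together are equivalent to an inequality of the form
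$$\|z-z'-2\kappa(\vartheta(z,p)-\vartheta(z',p'))\|\le\|z-z'\|+C'd(p,p')^{1/2},$$
which is the one used in \cite{MN16}. Under the subdifferential continuity assumed there, the restriction on the values of $g_p$ in $G_\delta(p)$ is immaterial. The next result is the graphical derivative counterpart of \cite[Theorem 4.3]{MN16} asked for in \cite{Gar}.

\begin{theorem}\label{thm-full}
Let $X$ be a Banach space and assume (H1)--(H3). The following assertions are equivalent:
\begin{enumerate}
\item[(a)] $\bar x$ is H\"olderian fully stable.
\item[(b)] There are $\kappa,\delta>0$ such that, for all $p\in\B_\delta(\bar p)$ and $(x,y)\in G_\delta(p)$,
$$\langle Su,u\rangle+\langle v,u\rangle\ge\kappa\|u\|^2\quad\text{whenever }v\in D^w_{g_p}(\partial g_p)(x,y)(u).$$
\item[(c)] There are $\kappa,\delta>0$ such that, for all $p\in\B_\delta(\bar p)$ and $(x,y)\in G_\delta(p)$,
$$\langle Su,u\rangle+d^2g_p(x,y)(u)\ge\kappa\|u\|^2,\quad\forall u\in X.$$
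\end{enumerate}
If $X$ is Fr\'echet smooth, $D^w_{g_p}$ may be replaced by $D_{g_p}$ in (b).
\end{theorem}
\begin{proof}
\underline{\emph{(a)}$\Rightarrow$\emph{(b)}}: For small $\delta$ and $p$ near $\bar p$, every $(x,y)\in G_\delta(p)$ satisfies $x=\vartheta(y+A(x,p),p)$. By \eqref{fs1} and (H1), any two such pairs satisfy
$$\langle y-y',x-x'\rangle+\langle S(x-x'),x-x'\rangle\ge\tfrac\kappa2\|x-x'\|^2 .$$
Now apply \eqref{easy} to $\partial g_p$.

Next, assume \emph{(b)} or \emph{(c)}, and apply Corollary \ref{cor-growth} to each $\partial g_p$. The radius it provides does not depend on $p$. So there is $\delta\in\,]0,\epsilon[$ such that
\begin{equation}\label{pgrowth}
g_p(b)-g_p(x)-\langle y,b-x\rangle+\tfrac12\langle S(b-x),b-x\rangle\ge\tfrac\kappa2\|b-x\|^2
\end{equation}
for all $p$ near $\bar p$, $(x,y)\in G_\delta(p)$ and $b\in\B_\delta(\bar x)$. This inequality implies \emph{(c)}. The statement about $D_{g_p}$ follows from Proposition \ref{prop-norm}, as in Theorem \ref{thm-vc}. It remains to deduce \emph{(a)} from \eqref{pgrowth}.

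We use the continuation method of Lions and Stampacchia \cite{LS}. Decrease $\delta$ so that $A(\cdot,p)-S$ is $\frac\kappa2$-Lipschitz on $\B_\delta(\bar x)$ for $p$ near $\bar p$. Put
$$\varphi_z(x):=\langle A(\bar x,\bar p)-z,x-\bar x\rangle+\tfrac12\langle S(x-\bar x),x-\bar x\rangle,\qquad A_0:=\nabla\varphi_0 .$$
For $t\in[0,1]$, let $T_{t,p}$ be the mapping with graph
$$\{(x,\,y+(1-t)A_0(x)+tA(x,p)):(x,y)\in G_\delta(p)\}.$$
By \eqref{pgrowth} it is $\frac\kappa2$-monotone. Hence $T_{t,p}^{-1}$ is single-valued and $\frac2\kappa$-Lipschitz on its domain. Call $t$ \emph{admissible} if this domain contains a fixed ball $\B_\rho[\bar z]$ for all $p$ near $\bar p$, and $T_{t,p}^{-1}(\bar z)\to\bar x$ as $p\to\bar p$.

\smallskip\noindent
\emph{{\bf Claim 1}: $t=0$ is admissible.}

\noindent\emph{Proof of Claim 1:} Here $o(1)$ refers to $(z,p)\to(\bar z,\bar p)$. Let $B:=\B_\sigma[\bar x]$, where $\sigma<\delta/2$ is so small that $|\varphi_z|<\epsilon/2$ on $B$ for $z$ near $\bar z$. By (H3) with $p'=\bar p$, and \eqref{pgrowth} at $(\bar x,\bar y)\in G_\delta(\bar p)$,
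$$(g_p+\varphi_z)(c)\ge\bar\alpha+\tfrac\kappa2\|c-\bar x\|^2-o(1),$$
uniformly in $c\in B$ with $g_p(c)<\bar\alpha+\epsilon$. In particular, $g_p+\varphi_z$ is bounded below on $B$.

Again by (H3), there are points $x_p\to\bar x$ with $(g_p+\varphi_z)(x_p)\le\bar\alpha+o(1)$. Thus every $c\in B$ with $(g_p+\varphi_z)(c)\le(g_p+\varphi_z)(x_p)$ satisfies $\|c-\bar x\|=o(1)$ and $g_p(c)\le\bar\alpha+o(1)$. For $(z,p)$ near $(\bar z,\bar p)$, Lemma \ref{lem-ek} now gives $(x_k,y_k)\in G_{\delta/2}(p)$ with $y_k+A_0(x_k)\to z$ and $\limsup_k\|x_k-\bar x\|=o(1)$. By strong monotonicity, $(x_k)$ converges. By Lemma \ref{lem-closed}, its limit is $T_{0,p}^{-1}(z)$.

\smallskip\noindent
\emph{{\bf Claim 2}: $t=1$ is admissible.}

\noindent\emph{Proof of Claim 2:} Choose an integer $n$ such that $E_p:=\frac1n(A(\cdot,p)-A_0)$ is $\frac\kappa8$-Lipschitz on $\B_\delta(\bar x)$ for $p$ near $\bar p$. Suppose that $t\le1-\frac1n$ is admissible, with radius $\rho$. Then $E_p(T_{t,p}^{-1}(\bar z))\to0$ as $p\to\bar p$. Hence, for $z\in\B_{\rho/2}[\bar z]$ and $p$ near $\bar p$, the mapping
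$$\zeta\mapsto z-E_p(T_{t,p}^{-1}(\zeta))$$
is a $\frac14$-contraction of $\B_\rho[\bar z]$ into itself. Its fixed point satisfies $T_{t,p}^{-1}(\zeta)=T_{t+1/n,p}^{-1}(z)$. For $z=\bar z$, the fixed point tends to $\bar z$ as $p\to\bar p$. So $t+\frac1n$ is admissible, and $n$ steps prove the claim.

\smallskip
Put $\vartheta(z,p):=T_{1,p}^{-1}(z)$. Then \eqref{fs1} holds with $\kappa/2$, and $\vartheta(z,p)\to\bar x$ as $(z,p)\to(\bar z,\bar p)$.

To prove \eqref{fs2}, let $x:=\vartheta(z,p)$, $x':=\vartheta(z,p')$ and $d:=d(p,p')$. By (H3), there are $b,b'\in\B_\delta(\bar x)$ with
$$\|b-x\|\le rd,\quad\|b'-x'\|\le rd,\quad g_{p'}(b)\le g_p(x)+rd,\quad g_p(b')\le g_{p'}(x')+rd .$$
Let $J_p$ be the integral $J$ of Section 2 formed with $A(\cdot,p)-z$. By \eqref{pgrowth} and the choice of $\delta$,
\begin{align*}
g_p(b')-g_p(x)+J_p(x,b')&\ge\tfrac\kappa4\|b'-x\|^2,\\
g_{p'}(b)-g_{p'}(x')+J_{p'}(x',b)&\ge0 .
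\end{align*}
By (H1), $J_p(x,b')+J_{p'}(x',b)=J_p(x,x')+J_p(x',x)+O(d)=O(d)$. Adding the two inequalities gives $\|b'-x\|^2=O(d)$, and \eqref{fs2} follows. \qed
\end{proof}

\section{Concluding Remarks}

For prox-regular functions, the neighborhood second-order tests for variational convexity, tilt stability and, under (H1)--(H3), H\"olderian full stability hold in every Banach space. The tests by second subderivatives keep their finite-dimensional form. The tests by graphical derivatives need only that dual limits be taken in the weak$^*$ topology.

Two questions are not settled here. First, Theorem \ref{thm-mon} concerns mappings $A+\partial f$, whereas \cite[Theorem 3.2]{Gar} covers all locally maximal hypomonotone mappings on a Hilbert space. Our bisection needs the circulation of the mapping around thin triangles to be small, as in Lemma \ref{lem-three}, and so it does not reach mappings with an unbounded skew part. Second, strict differentiability of $A$ is used in Theorem \ref{thm-full} to obtain solutions of the perturbed systems. We do not know whether, in nonreflexive spaces, strong local monotonicity of $A+\partial f$ guarantees such solutions when $A$ is only Lipschitz.

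\end{document}
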